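# Sharp Convergence Rates for Anisotropic Order Polynomial Chaos Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anisotropic order basis has one polynomial order per input, which makes it cheap to adapt. We determine what this economy costs on a standard class of analytic functions of infinitely many inputs, for which the benchmark error with $n$ terms is $n^{-s}$, $s>1/2$. Explicit real orders, adapted to $n$, give error $n^{-s}\exp(o(\ell^{1/(2s)}))$, where $\ell=\log n/\log\log n$ for uniform inputs and $\ell=\log n$ for Gaussian inputs. No choice of orders improves either bound. If the ratios between the orders are held fixed, the optimal exponent falls to $s-1/2$ for uniform inputs and to zero for Gaussian inputs. If the orders are integers, as in the BASE-PC method of Hampton and Doostan, it falls to $s/2$. For a model problem we also determine how long one set of ratios can remain nearly optimal.

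**Keywords:** Polynomial Chaos, Uncertainty Quantification, Basis Adaptation, Anisotropic Order, Best $n$-Term Approximation

## 1. Introduction

In Uncertainty Quantification, an expensive Quantity of Interest (QoI) is often replaced by a polynomial surrogate. When the inputs are numerous, the accuracy of the surrogate depends heavily on which polynomials are retained.

We model the inputs by independent variables $\Xi_1,\Xi_2,\dots$, either all uniform on $[-1,1]$ or all standard Gaussian. A QoI of finite variance has the Polynomial Chaos expansion

$$u=\sum_k c_k\psi_k(\Xi),\qquad \psi_k(\Xi)=\prod_j\psi_{k_j}(\Xi_j).\tag{1}$$

Here $k$ runs over finitely supported multi-indices, and the factors are orthonormal Legendre or Hermite polynomials. We identify a basis with its index set $\mathcal B$ and write $\operatorname{err}(\mathcal B)^2=\sum_{k\notin\mathcal B}c_k^2$.

The BASE-PC method of Hampton and Doostan [1] searches among the *anisotropic order bases*

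$$\mathcal B_p=\Big\{k:\ \sum_j k_j/p_j\le1\Big\},\qquad p_j\in[0,\infty),\tag{2}$$

where $p_j=0$ forces $k_j=0$. In the classical use of these bases, as in [2], one fixes a *shape* $\pi$ and takes $p=T\pi$ with increasing $T$. BASE-PC instead lets the shape evolve, and rounds all orders to integers. We ask how accurate the best basis of the form (2) is, and how much each of these two choices matters. For real $n\ge1$, define

$$E_n=\inf\{\operatorname{err}(\mathcal B_p):|\mathcal B_p|\le n\}.$$

Let $E_n^{\mathbb Z}$ be the same infimum over integer orders, and $E_n^\pi$ the infimum over $p=T\pi$, $T\ge0$.

For a positive sequence $b$, we write $u\in\mathcal A(b)$ if the functions $u_d=\mathbb E(u\mid\Xi_1,\dots,\Xi_d)$ are smooth and, for some $M$,

$$\|\partial^\nu u_d\|_{L^2}\le M\,|\nu|!\,b^\nu\qquad\text{for all }d\text{ and all }\nu\in\mathbb N_0^d.\tag{3}$$

This is the usual derivative bound for affine and lognormal diffusion problems [3, 4]. Throughout,

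$$0<q<1,\qquad s=\frac1q-\frac12,\qquad \mathcal A_s=\bigcup_{b\in\ell^q}\mathcal A(b).$$

For affine diffusion, and more generally for holomorphic dependence on uniform inputs, $b\in\ell^q$ gives best $n$-term error $O(n^{-s})$ [5, 6]. The sets used in that theory, including a priori constructions such as [7], are not restricted to the form (2).

Sets of the form (2) with a fixed shape are studied in infinite dimension in [8, 9, 10]. The closest $L^2$ estimates are those of Bachmayr, Cohen and Migliorati [11], and of the same authors with DeVore [12], which use fixed product weights. For input fields with arbitrary supports, those weights give the exponent $s-1/2$. Gaussian inputs are treated under a stronger holomorphy assumption in [13]. The dimension independent result in [1, Section 4.4] assumes $|c_k|\le C\exp(-\alpha\sum_j j^2k_j)$, uses a fixed shape, and leaves the exponent unspecified.

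### 1.1. Contributions of This Work

Put $\ell(n)=\log n/\log\log n$ for uniform inputs and $\ell(n)=\log n$ for Gaussian inputs. We obtain the following errors on $\mathcal A_s$.

| Orders | Uniform inputs | Gaussian inputs | Theorems |
|---|---|---|---|
| Real, adapted | $n^{-s}\exp\big(o(\ell(n)^{1/(2s)})\big)$ | $n^{-s}\exp\big(o(\ell(n)^{1/(2s)})\big)$ | 1, 2 |
| Integer, adapted | $n^{-s/2+o(1)}$ | $n^{-s/2+o(1)}$ | 3 |
| Real, fixed shape | $O(n^{-s+1/2})$ | no algebraic rate | 4 |

The first row is sharp as written, and the other rows have sharp exponents. All lower bounds allow the orders to be chosen with full knowledge of $u$. Thus one parameter per input suffices for the best $n$-term exponent, but in general only if the shape keeps changing. Even then, the exact rate $O(n^{-s})$ can fail. Theorem 5 determines how often the shape must change.

The upper bound for a fixed shape is essentially that of [11], and is included for comparison. To our knowledge, the other bounds are new.

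We take from [12] the idea of converting derivative bounds into truncated binomial weights on the coefficients. There, the derivative order is truncated at a fixed value in each coordinate. Here we truncate the total order, at a value tied to the target accuracy. Basis sizes are estimated by Rankin's trick. The obstruction in Theorem 2 is a quantitative form of the asummability condition from threshold logic [14].

Section 2 describes the orders, Section 3 introduces the examples used for lower bounds, and Section 4 contains the theorems and their proofs.

## 2. Order Selection Details

### 2.1. Basis Selection and Update

For a target error of order $e^{-L}$ and a shape parameter $H$, take

$$p_j=\frac{2L}{\log\big(1+b_j^{\,q-2}/H\big)}.\tag{4}$$

We let $H$ grow like $L/\log L$ for uniform inputs, and like $L$ for Gaussian inputs. For a weak input, the denominator is close to $(2-q)\log(1/b_j)-\log H$. Adaptation therefore subtracts a common, slowly growing amount from these denominators, which favors interactions among many inputs.

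If only a ranking of the inputs is known, Corollary 1 justifies the choice

$$p_j=\frac{2L}{\log\big(1+(j/J)^2\big)},\qquad J=\frac{L}{\log L}.\tag{5}$$

### 2.2. Sample Generation

The orders (4) increase with $L$ and $H$, so successive bases $\mathcal B_i$ are nested. Relative to the input law, their coherence-optimal densities are $g_i=|\mathcal B_i|^{-1}\sum_{k\in\mathcal B_i}\psi_k^2$. If the sample sizes $N_i$ have nondecreasing ratios $N_i/|\mathcal B_i|$, then $N_{i+1}g_{i+1}-N_ig_i\ge0$. The correction sampling of [1] is therefore always feasible for these bases.

Least squares with nearly linear sample size, including sample reuse in nested spaces, is analyzed in [15, 16, 17]. Below we study only the truncation error.

## 3. Analytical Examples

### 3.1. Case I: Affine Diffusion

For uniform inputs and a positive sequence with $\sum_jb_j\le1/2$, let

$$u_b=\Big(1-\sum_jb_j\Xi_j\Big)^{-1}.\tag{6}$$

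This is the midpoint value of the solution of $-(aU')'=8$, $U(0)=U(1)=0$, with $a=1-\sum_jb_j\Xi_j$. Differentiation gives $u_b\in\mathcal A(2b)$.

Expand $u_b=\sum_\nu\frac{|\nu|!}{\nu!}b^\nu\Xi^\nu$. All moments of the inputs are nonnegative, and $\psi_1(\xi)=\sqrt3\,\xi$. For the indicator $1_S$ of a finite set $S$, keeping only the term $\nu=1_S$ gives

$$c_{1_S}\ge |S|!\prod_{j\in S}\frac{b_j}{\sqrt3}.\tag{7}$$

Suppose that $G$ consists of $m$ inputs with $b_j\ge\underline b$, and that $1\le r\le m/2$. Using $\binom mr r!\ge(m/2)^r$ and $r!\ge(r/e)^r$, we obtain

$$\sum_{S\subset G,\ |S|=r}c_{1_S}^2\ \ge\ \big(r\,m\,\underline b^2/17\big)^r.\tag{8}$$

For uniform inputs, $v_s$ denotes (6) with $b_j=\gamma j^{-s-1/2}$, where $\gamma$ is chosen so that $\sum_jb_j=1/2$.

### 3.2. Case II: Gaussian Inputs

For Gaussian inputs, define

$$v_s=f(\Xi_1)+(1+\Xi_1)\sum_{j\ge2}j^{-s-1/2}\,\Xi_j,\qquad f=\sum_{i\ge0}e^{-\sqrt i}\psi_i.\tag{9}$$

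Since $i^r\le(2r)!\,e^{\sqrt i}$, we have $\|f^{(r)}\|_{L^2}^2\le\sum_i i^re^{-2\sqrt i}\le C4^r(r!)^2$. Hence (3) holds with $b_1=2$ and $b_j=j^{-s-1/2}$ for $j\ge2$.

In both cases, $v_s\in\mathcal A_{s'}$ for every $s'\in(1/2,s)$. Moreover, writing $\mathbf e_j$ for the unit multi-indices,

$$c_{\mathbf e_j},\ c_{\mathbf e_1+\mathbf e_j}\ \ge\ c\,j^{-s-1/2}\qquad(j\ge2).\tag{10}$$

In particular, every set of $n$ basis functions has error at least $c'n^{-s}$. Lower bounds on exponents for these examples transfer to the class, because $v_{s+\delta}\in\mathcal A_s$ for every $\delta>0$.

## 4. Theoretical Exposition

Section 4.1 gives the basic estimates. Sections 4.2–4.4 treat the three rows of the table, and Section 4.5 treats the lifetime of a shape.

### 4.1. Preliminaries

#### 4.1.1. Coefficient Bounds

For a positive sequence $x$ and an integer $R\ge0$, define

$$W_k(x)=\prod_j(1+x_j)^{k_j}=\sum_\nu\binom k\nu x^\nu,\qquad W_{k,R}(x)=\sum_{|\nu|\le R}\binom k\nu x^\nu .$$

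Both are nondecreasing in $k$. The ratio $W_{k,R}/W_k$ is the probability that a sum of independent $\mathrm{Binomial}(k_j,x_j/(1+x_j))$ variables is at most $R$. Markov's inequality therefore gives

$$\sum_j\frac{k_jx_j}{1+x_j}\le\frac{R+1}2\quad\Longrightarrow\quad W_{k,R}(x)\ge\tfrac12W_k(x).\tag{11}$$

**Lemma 1.** *Let $u\in\mathcal A(b)$.*

*(a) If $R\sum_jx_jb_j^2\le1/2$, then $\sum_kW_{k,R}(x)c_k^2\le2M^2$.*

*(b) If the inputs are uniform and $\sum_j\sqrt{x_j}\,b_j\le1/2$, then $\sum_kW_k(x)c_k^2\le2M^2$.*

*Proof.* The classical Parseval identities for derivatives of Hermite and Legendre series are, respectively,

$$\mathbb E|\partial^\nu u_d|^2=\sum_{k\ge\nu}\frac{k!}{(k-\nu)!}c_k^2,\qquad \mathbb E\Big[|\partial^\nu u_d|^2\prod_j(1-\Xi_j^2)^{\nu_j}\Big]=\sum_{k\ge\nu}\frac{(k+\nu)!}{(k-\nu)!}c_k^2,$$

with $k\in\mathbb N_0^d$. The first weight equals $\nu!\binom k\nu$, and the second is at least $(\nu!)^2\binom k\nu$. Letting $d\to\infty$ gives, in both cases,

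$$\sum_k\binom k\nu c_k^2\le M^2\frac{(|\nu|!)^2}{\nu!}b^{2\nu}.$$

For uniform inputs the denominator may be replaced by $(\nu!)^2$.

Multiply by $x^\nu$ and sum over $|\nu|=r$. By the multinomial theorem, the result is at most $M^2r!(\sum_jx_jb_j^2)^r$. Under the hypothesis of (a), this is at most $M^22^{-r}$ for $r\le R$. With the stronger denominator, the result is at most $M^2(\sum_j\sqrt{x_j}b_j)^{2r}$, which under the hypothesis of (b) is at most $M^24^{-r}$. Summing over $r$ proves both parts. ∎

#### 4.1.2. Basis Size and Accuracy

Write $\mathcal B(x,L)=\{k:W_k(x)\le e^{2L}\}$. This is the basis (2) with $p_j=2L/\log(1+x_j)$. For $\theta>0$, put

$$\Phi_\theta(t)=-\log\big(1-(1+t)^{-\theta}\big).$$

**Lemma 2.** *(a) For every $\theta>0$, $\ \log|\mathcal B(x,L)|\le2\theta L+\sum_j\Phi_\theta(x_j)$.*

*(b) If $u\in\mathcal A(b)$, $L\ge1$ and $\sum_jx_jb_j^2\le1/(12L)$, then $\operatorname{err}(\mathcal B(x,L))\le2Me^{-L}$.*

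*Proof.* For (a), bound the cardinality by $\sum_k(e^{2L}/W_k)^\theta$ and sum the geometric series in each coordinate.

For (b), let $k\notin\mathcal B(x,L)$, and choose a minimal $k'\le k$ outside this basis. Removing one unit from $k'$ gives a member of the basis. Since $t/(1+t)\le\min\{1,\log(1+t)\}$, it follows that

$$\sum_j\frac{k'_jx_j}{1+x_j}\le2L+1\le3L.$$

With $R=\lfloor6L\rfloor$, (11) gives $W_{k,R}\ge W_{k',R}\ge e^{2L}/2$. Lemma 1(a) now bounds the squared error by $4M^2e^{-2L}$. ∎

### 4.2. Adapted Real Orders

**Theorem 1 (Adapted Orders).** *Let $u\in\mathcal A(b)$ with $b\in\ell^q$. There are a constant $C_0$ and a function $\Gamma(H)=o(H^{1/(2s)})$, depending only on $b$ and $q$, with the following property. Let $L\ge3$, and suppose that $H\ge C_0L$ for Gaussian inputs, or $H\ge C_0L/\log L$ for uniform inputs. Then the orders (4) satisfy*

$$\operatorname{err}(\mathcal B_p)\le3Me^{-L},\qquad \log|\mathcal B_p|\le L/s+\Gamma(H).$$

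*Consequently,*

$$E_n\le n^{-s}\exp\big(o(\ell(n)^{1/(2s)})\big).\tag{12}$$

**Remark 1.** Since $2s>1$, the last factor is $n^{o(1)}$. The bounds apply uniformly to the functions $u_d$, so they do not depend on the number of inputs.

*Proof.* Put $\beta=\sum_jb_j^q$ and $x_j=b_j^{q-2}/H$. Then $\mathcal B_p=\mathcal B(x,L)$ and $\sum_jx_jb_j^2=\beta/H$.

*Size.* Apply Lemma 2(a) with $\theta=1/(2s)=q/(2-q)$. Since $x_j^{-\theta}=H^\theta b_j^q$,

$$\Gamma(H):=\sum_j\Phi_\theta(x_j)=H^\theta\sum_jb_j^q\,x_j^\theta\,\Phi_\theta(x_j).$$

The function $t^\theta\Phi_\theta(t)$ is bounded on $(0,\infty)$ and tends to zero as $t\to0$. Dominated convergence gives $\Gamma(H)=o(H^\theta)$.

*Error for Gaussian inputs.* Take $C_0=12\beta$ and apply Lemma 2(b).

*Error for uniform inputs.* The sequence

$$y_j=b_j^{2q-2}/(4\beta^2)\tag{13}$$

satisfies the hypothesis of Lemma 1(b), and $\inf_jy_j>0$. We claim that there is $C_1=C_1(b,q)$ such that, for all $j$ and all $H\ge2$,

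$$\frac{x_j}{1+x_j}\le\frac{C_1}{\log H}\log(1+y_j).\tag{14}$$

If $x_j\le H^{-1/2}$, this follows from $H^{-1/2}\le1/\log H$ and $\inf_jy_j>0$. Otherwise $y_j>H^{(1-q)/(2-q)}/(4\beta^2)$, so $\log(1+y_j)\ge c\log H$, and (14) follows again.

Set $C_0=\max\{1,16C_1\beta\}$ and $R=\lfloor8C_1L/\log L\rfloor$. Then $H\ge\max\{2,\sqrt L\}$ and $R\beta/H\le1/2$.

By Lemma 1(b), the indices with $W_k(y)>e^{2L}$ contribute at most $2M^2e^{-2L}$ to the squared error. For any other index $k\notin\mathcal B_p$, (14) gives

$$\sum_j\frac{k_jx_j}{1+x_j}\le\frac{2C_1L}{\log H}\le\frac{R+1}2 .$$

Hence $W_{k,R}(x)\ge e^{2L}/2$ by (11). By Lemma 1(a), these indices contribute at most $4M^2e^{-2L}$. This proves the error bound.

Finally, given large $n$, take $H=C\ell(n)$ and $L=s(\log n-\Gamma(H))$, with $C$ a sufficiently large constant. Then $L\sim s\log n$, the hypotheses hold, and $|\mathcal B_p|\le n$. The error is at most $3Mn^{-s}e^{s\Gamma(H)}$, which proves (12). ∎

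For algebraic decay, the sequence $b$ need not be known.

**Corollary 1 (Ranked Inputs).** *The orders (5) give $\log|\mathcal B_p|\le(1+o(1))L$. For either input law, every $s>1/2$, and every $u\in\mathcal A(b)$ with $b_j=O(j^{-s-1/2})$, they give $\operatorname{err}(\mathcal B_p)\le e^{-(s-o(1))L}$.*

*Proof.* For any $\theta>1/2$, Lemma 2(a) and the monotonicity of $\Phi_\theta$ give

$$\log|\mathcal B_p|\le2\theta L+J\int_0^\infty\Phi_\theta(t^2)\,dt=2\theta L+o(L).$$

Now fix $\sigma\in(1/2,s)$ and define $1+x_j=(1+(j/J)^2)^\sigma$, so that $\mathcal B_p=\mathcal B(x,\sigma L)$. With $\sigma_1=\min\{\sigma,1\}$, we have $x_j\le C\big((j/J)^{2\sigma_1}+(j/J)^{2\sigma}\big)$. Thus $\sum_jx_jb_j^2=O(J^{-2\sigma_1})=o(1/L)$. For large $L$, Lemma 2(b) bounds the error by $2Me^{-\sigma L}$. ∎

We next show that the extra factor in (12) is unavoidable.

**Theorem 2 (Sharpness).** *Fix either input law, $s>1/2$, and a positive sequence $\omega_n\to0$. There is $u\in\mathcal A_s$ such that, for infinitely many $n$,*

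$$E_n\ge n^{-s}\exp\big(\omega_n\,\ell(n)^{1/(2s)}\big).$$

*For uniform inputs, $u$ can be taken of the form (6).*

**Remark 2.** The proof uses three blocks of inputs. Accuracy forces two families of indices into the basis. Because (2) is a single linear inequality, one of two much larger families must then enter as well.

*Proof.* *Step 1: the blocks.* Fix $\delta\in(0,1)$. For a large integer $r$, put

$$h=\lceil r^{2s-1}/\delta\rceil\ge2,\qquad R=rh,$$

so that $r^{2s}/\delta\le R\le2r^{2s}/\delta$. Let $\mu=2R$ for uniform inputs and $\mu=16$ for Gaussian inputs. Define the integers

$$N=\mu^R,\qquad n=2^{r-1}N,\qquad m_A=4\mu r,\qquad m_X=(2\mu)^r,\qquad m_Y=N/m_X.$$

Take disjoint blocks $A,X,Y$ of $2m_A,2m_X,2m_Y$ inputs. Let $b_j$ be constant on each block, with values determined by

$$m_Ab_A^2=\begin{cases}17\mu^{-2s}/R&\text{(uniform)},\\ 1/(2R)&\text{(Gaussian)},\end{cases}\qquad m_Xb_X^2=\frac{m_X^{-2s}}{R^2},\qquad m_Yb_Y^2=\frac{m_Y^{-2s}}{R^2}.$$

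A block of $2m$ inputs with common value $b$ contributes $2(m^{2s+1}b^2)^{q/2}$ to $\sum_jb_j^q$. The three blocks therefore contribute at most

$$2(C_s\delta)^{q/2}+4R^{-q}.\tag{15}$$

For large $r$ we have $\ell(n)\le4R$ under either input law, so $\ell(n)^{1/(2s)}\le(8/\delta)^{1/(2s)}r$. Since $R$ is polynomial in $r$ and $\omega_n\to0$, all sufficiently large $r$ satisfy

$$h\le2^{r/2},\qquad \tfrac23R^{-2}\,2^{s(r-1)}\ge\exp\big(\omega_n\ell(n)^{1/(2s)}\big).\tag{16}$$

*Step 2: the function.* Repeat the construction in stages $i=1,2,\dots$ on consecutive, disjoint sets of inputs. At stage $i$, choose $\delta$ and then $r$ so that (16) holds, $R$ exceeds its previous value, and (15) is at most $2^{-i-1}$. Then $\sum_jb_j\le\sum_jb_j^q\le1/2$.

For uniform inputs, take $u=u_b$. For Gaussian inputs, let $u$ be the sum over all stages of

$$e^{-R}\,\psi_R\Big((2m_A)^{-1/2}\sum_{j\in A}\Xi_j\Big)+\Big(\sum_{j\in X}b_j\Xi_j\Big)\Big(\sum_{j\in Y}b_j\Xi_j\Big).\tag{17}$$

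The terms are orthogonal and their squared norms are summable. They involve disjoint inputs, so a derivative of positive order is nonzero on at most one of them. A derivative of order $l$ of the first term has norm at most

$$e^{-R}\big(R/(2m_A)\big)^{l/2}=e^{-R}R^lb_A^l\le l!\,b_A^l.$$

The bilinear term also satisfies (3) with $M=1$. Hence $u\in\mathcal A(b)$.

At every stage, and under either input law, the following two facts hold.

1. The indices of total degree $R$ supported in any given half of $A$ have $\sum c_k^2\ge N^{-2s}$.
2. For any given halves of $X$ and $Y$, the indices $\mathbf e_j+\mathbf e_{j'}$ with one input in each half have $\sum c_k^2\ge\frac49R^{-4}N^{-2s}$.

For uniform inputs these follow from (8) and (7). For Gaussian inputs, the second is immediate from (17). For the first, conditioning $\psi_R$ in (17) on half of $A$ multiplies its norm by $2^{-R/2}$, by Mehler's formula. The sum in question is therefore $(2e^2)^{-R}\ge16^{-R}\ge N^{-2s}$.

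*Step 3: the obstruction.* Fix a stage, and suppose that

$$\operatorname{err}(\mathcal B_p)<\tfrac23R^{-2}N^{-s}.$$

Let $w_A$ be the $m_A$-th smallest value of $1/p_j$ on $A$. Then $A$ splits into a light half, where $1/p_j\le w_A$, and a heavy half, where $1/p_j\ge w_A$. Define $w_X$ and $w_Y$ in the same way. Applying the two facts to the heavy halves gives

$$Rw_A\le1,\qquad w_X+w_Y\le1 .$$

If $hw_X\le1$, the basis contains the indicator of every $h$-element subset of the light half of $X$. By (16),

$$|\mathcal B_p|\ge(m_X/h)^h=N(2^r/h)^h\ge2^rN.$$

If $hw_X>1$, then $w_Y+rw_A\le1-w_X+1/h<1$. The basis then contains every product of one light input from $Y$ with $r$ distinct light inputs from $A$. Hence

$$|\mathcal B_p|\ge m_Y(m_A/r)^r=2^rN .$$

In both cases $|\mathcal B_p|>n$. It follows that

$$E_n\ge\tfrac23R^{-2}N^{-s}=\tfrac23R^{-2}\,2^{s(r-1)}n^{-s},$$

and (16) completes the proof. ∎

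### 4.3. Integer Orders

**Theorem 3 (Integer Orders).** *Under either input law, every $u\in\mathcal A_s$ satisfies $E_n^{\mathbb Z}\le n^{-s/2+o(1)}$. For $u=v_s$, we have $E_n^{\mathbb Z}\ge cn^{-s/2}$ for all $n\ge1$.*

**Remark 3.** Every candidate basis produced by Algorithm 2 of [1] has integer orders, so the lower bound applies however the candidates are validated. The loss is easy to reduce. The proof shows that orders in $Q^{-1}\mathbb Z$ attain the exponent $sQ/(Q+1)$, for any positive integer $Q$.

*Proof.* Take the parameters $L,H$ and the orders $p$ used to prove (12). Put $\tilde p_j=\lfloor Qp_j\rfloor/Q$ and $\lambda=Q/(Q+1)$. Whenever $p_j\ge1$, we have $\tilde p_j\ge\lambda p_j$. Inputs with $p_j<1$ do not occur in $\mathcal B_p$. Hence

$$\mathcal B_{\lambda p}\subset\mathcal B_{\tilde p}\subset\mathcal B_p .$$

For large $n$, Theorem 1 applies to $(\lambda L,H)$. Thus $\mathcal B_{\tilde p}$ has at most $n$ elements and error at most $3Me^{-\lambda L}=n^{-\lambda s+o(1)}$. Taking $Q=1$ proves the upper bound.

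For the lower bound, let $p$ be integer valued with $|\mathcal B_p|\le n$. If $m$ of the orders are at least two, then $\binom{m+2}2\le n$, so $m\le\sqrt{2n}$. Every other input $j\ge2$ has $p_j\le1$, which excludes $\mathbf e_1+\mathbf e_j$. By (10),

$$\operatorname{err}(\mathcal B_p)^2\ge c^2\sum_{j\ge m+2}j^{-2s-1}\ge c'n^{-s}.\qquad∎$$

### 4.4. Fixed Shapes

We first show that accuracy constrains the orders. Call a basis *$(\sigma,L)$-accurate* if it has at most $e^L$ elements and error at most $e^{-\sigma L}$. Let $p^*_m$ denote the $m$-th largest of $p_1,\dots,p_{2m}$.

For the uniform example $v_s$ and integers $1\le r\le m/2$, we have

$$r\le p_m^*\ \Longrightarrow\ |\mathcal B_p|\ge(m/r)^r,\qquad r>p_m^*\ \Longrightarrow\ \operatorname{err}(\mathcal B_p)^2\ge(c_0\,r\,m^{-2s})^r,\tag{18}$$

where $c_0=\gamma^22^{-2s-1}/17$. The first implication counts $r$-element subsets of the $m$ inputs with the larger orders. The second applies (8) to the other $m$ inputs.

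**Lemma 3.** *Let the inputs be uniform, let $u=v_s$, and fix $\sigma>0$. The following estimates hold as $L\to\infty$, uniformly over the bases concerned.*

*(a) Fix $K>1$ and put $m=\lceil L^K\rceil$. If $\mathcal B_p$ is $(\sigma,L)$-accurate, then*

$$\frac{\sigma K}{sK-1/2}-o(1)\le\frac{p^*_m\log m}{L}\le\frac K{K-1}+o(1).$$

*(b) Fix $\Lambda>1$. If $\mathcal B_{\tau L\pi}$ is $(\sigma,L)$-accurate and $\mathcal B_{\tau'L^\Lambda\pi}$ is $(\sigma,L^\Lambda)$-accurate, then*

$$\frac{\sigma}{s-1/2}\cdot\frac{\Lambda-1}{\Lambda}-o(1)\le\frac{\tau'}{\tau}\le\frac s\sigma+o(1).$$

*Proof.* (a) Let $r=\lfloor L/\log(m/L)\rfloor+1$. For large $L$ we have $r\le L\le m/2$, and therefore $(m/r)^r>e^L$. By (18), $p_m^*<r$, which gives the upper bound.

Now let $r=\lfloor p_m^*\rfloor+1$, which is at most $L$. The second part of (18) gives

$$2\sigma L\le r\,(2s\log m-\log r-\log c_0).$$

This forces $r\ge cL/\log L$, so $\log r=(1/K+o(1))\log m$. Substituting into the same inequality gives the lower bound.

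(b) Fix $K>\Lambda$. Apply (a) to the first basis with exponent $K$, and to the second with exponent $K/\Lambda$. Both applications use the same $m$, so $\pi_m^*\log m$ cancels in the quotient:

$$\frac{\sigma(K-1)}{sK-\Lambda/2}-o(1)\le\frac{\tau'}\tau\le\frac{sK-1/2}{\sigma(K-\Lambda)}+o(1).$$

After passing to the limit in $L$, let $K\downarrow\Lambda$ on the left and $K\to\infty$ on the right. ∎

**Theorem 4 (Fixed Shapes).**

*(a) For uniform inputs and $u\in\mathcal A_s$, some shape satisfies $E_n^\pi=O(n^{-s+1/2})$.*

*(b) For uniform inputs and $u=v_s$, no shape satisfies $E_n^\pi=O(n^{-\sigma})$ with $\sigma>s-1/2$.*

*(c) For Gaussian inputs and $u=v_s$, no shape satisfies $E_n^\pi=O(n^{-\sigma})$ with $\sigma>0$.*

*Proof.* (a) With $y$ as in (13), the bases $\mathcal B(y,L)$ have a common shape. By Lemma 1(b), their error is at most $\sqrt2Me^{-L}$. For $\theta=1/(2s-1)$, the numbers $y_j^{-\theta}$ are proportional to $b_j^q$. Lemma 2(a) therefore gives $\log|\mathcal B(y,L)|\le L/(s-1/2)+O(1)$, which proves the claim.

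(b) Suppose that such a shape exists. Decrease $\sigma$ slightly, keeping $\sigma>s-1/2$. For every large $L$, there is then $\tau(L)$ such that $\mathcal B_{\tau(L)L\pi}$ is $(\sigma,L)$-accurate. By Lemma 3(b), we can fix $\Lambda>1$ and $\lambda>1$ such that

$$\tau(L^\Lambda)\ge\lambda\,\tau(L)\qquad\text{for all large }L.\tag{19}$$

Given large $L$, let $i$ be the largest integer for which $L'=L^{\Lambda^i}$ satisfies $\log L'\le\sigma L/(4s)$. Then $i\to\infty$ as $L\to\infty$. The integer $m=\lceil(L')^2\rceil$ satisfies

$$\frac{\sigma L}{2s\Lambda}\le\log m\le\frac{\sigma L}{2s}+\log2 .$$

In particular, $c_0m^{-2s}>e^{-2\sigma L}$ for large $L$. The case $r=1$ of (18) then forces $\tau(L)L\pi_m^*\ge1$. Applying Lemma 3(a) at $L'$ with $K=2$, and iterating (19), gives

$$3\ge\tau(L')\,\pi_m^*\log m\ge\lambda^i\,\frac{\log m}{L}\ge\frac{\lambda^i\sigma}{2s\Lambda}.$$

This is impossible as $i\to\infty$.

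(c) Suppose that $E_n^\pi\le Cn^{-\sigma}$. By (9),

$$\operatorname{err}(\mathcal B_{T\pi})\ge\exp\big(-\sqrt{T\pi_1+1}\big).\tag{20}$$

Since $E_n^\pi\to0$, finite bases occur for arbitrarily large $T$. By nestedness, $n(T)=|\mathcal B_{T\pi}|$ is finite for all $T$, and

$$\operatorname{err}(\mathcal B_{T\pi})=E^\pi_{n(T)}\le Cn(T)^{-\sigma}.$$

Together with (20), this gives $\log n(T)=O(\sqrt T)$.

Let $m(T)$ count the inputs with $T\pi_j\ge1$. By (10), the error is at least $c(m(T)+1)^{-s}$. Hence $m(T)\to\infty$, and

$$\log m(T)\ge(\sigma/s)\log n(T)-O(1).$$

Fix an integer $h\ge2$ with $h\sigma/s>2\sqrt h$. The basis $\mathcal B_{hT\pi}$ contains all indices of degree at most $h$ in these $m(T)$ inputs, so $n(hT)\ge m(T)^h/h!$. For all large $T$, it follows that

$$\log n(hT)\ge2\sqrt h\,\log n(T).$$

Iterating this inequality contradicts $\log n(T)=O(\sqrt T)$. ∎

### 4.5. Lifetime of a Shape

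Theorem 4 shows that the shape must change indefinitely. Our last result determines how long it can be kept between changes.

**Theorem 5 (Lifetime).** *Let the inputs be uniform, let $u=v_s$, and fix $\Lambda>1$.*

*(a) Suppose that $\Lambda<2s$ and $\sigma<s$. For every large $L$, there is a shape with $E_n^\pi\le n^{-\sigma}$ throughout $L\le\log n\le L^\Lambda$.*

*(b) Suppose that $\Lambda>2s$. Then*

$$\sigma_\Lambda:=\sqrt{s\Big(s-\frac12\Big)\frac{\Lambda}{\Lambda-1}}<s.$$

*For every $\sigma>\sigma_\Lambda$ and all large $L$, no shape has $E_n^\pi\le n^{-\sigma}$ at both $\log n=L$ and $\log n=L^\Lambda$.*

**Remark 4.** If the exponent $s$ is to be maintained, one shape can be kept while $\log\log n$ grows by any factor below $2s$, and by no factor above it. For this example, adaptation is necessary but may be very infrequent.

*Proof.* (a) Choose $s'$ with $\max\{\sigma,\Lambda/2\}<s'<s$. Apply Theorem 1 to $v_s\in\mathcal A_{s'}$ with $H=C_0s'L^\Lambda$. This fixes the shape in (4), and $\Gamma(H)=o(L)$. For each $n$ in the stated range, use the level $s'(\log n-\Gamma(H))$. The basis has at most $n$ elements, and for large $L$ its error is at most

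$$3Mn^{-s'}e^{s'\Gamma(H)}\le n^{-\sigma}.$$

(b) The inequality $\sigma_\Lambda<s$ is equivalent to $\Lambda>2s$. The infimum defining $E_n^\pi$ is attained, because the competing bases form a finite chain. If suitable shapes existed for arbitrarily large $L$, comparing the two sides of Lemma 3(b) would give $\sigma^2\le\sigma_\Lambda^2$. ∎

## 5. Conclusions

On the class $\mathcal A_s$, anisotropic order bases attain the best $n$-term exponent, with an unavoidable subalgebraic loss identified by Theorems 1 and 2. The bases that do so are explicit and nested, and are therefore compatible with correction sampling.

The results support the evolving shape used in BASE-PC, since a fixed shape loses $1/2$ from the exponent for uniform inputs and can lose all of it for Gaussian inputs. They also suggest replacing its integer orders by fractional ones, since integer orders halve the exponent.

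These statements are asymptotic and count basis functions. We do not prove that a cross-validated search finds the orders (4), and the lower bounds do not constrain the number of samples used by a sparse solver within a larger basis.
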